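# Order conditions for sampling the invariant measure out of equilibrium: a converse to the Talay–Tubaro theorem for local integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integrator of weak order $p$ samples the invariant measure of an ergodic stochastic differential equation with order $p$, and at equilibrium many schemes do better. We prove a converse out of equilibrium, at every order. Consider an elliptic equation on a compact manifold, and an integrator that depends locally on the drift and advances an added free Brownian coordinate independently and with weak order $p$. If it has order $p$ for the invariant measure for all nearby drifts of the extended system, then it has weak order $p$. If a local postprocessor is allowed, it is formally conjugate to the exact semigroup up to order $p$. For the Runge-Kutta projection methods of Laurent and Vilmart, taken over all dimensions, constraints and drifts, the order for the invariant measure therefore equals the weak order. Under analogous assumptions, and up to a reparametrisation of the step, we also prove the converse for the phase space measure of periodic underdamped Langevin dynamics, where the forces depend on the positions only.

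## 1 Introduction

We study numerical approximations of the Stratonovich equation

$$dX=\Pi_{\mathcal M}(X)f(X)\,dt+\Pi_{\mathcal M}(X)\Sigma(X)\circ dW \tag{1.1}$$

on a compact connected manifold $\mathcal M=\{\zeta=0\}$ of dimension $n\ge1$. Here $0$ is a regular value of $\zeta:\mathbb R^d\to\mathbb R^q$, and $\Pi_{\mathcal M}$ projects orthogonally onto the tangent space. All data are smooth. Some coordinates may be taken in $\mathbb T=\mathbb R/2\pi\mathbb Z$, so that $q=0$ gives the torus. We assume that the generator $\mathcal L$ is elliptic on $\mathcal M$. The invariant measure $\mu=\rho\,d\sigma_{\mathcal M}$ is then unique, with a smooth positive density.

An integrator with invariant measure $\mu_h$ has *order $p$ for the invariant measure* if $\mu_h(\phi)=\mu(\phi)+\mathcal O(h^p)$ for every smooth $\phi$. Weak order $p$ is sufficient for this, as shown by Talay and Tubaro [21] (see also [20]). It is not necessary at equilibrium, where $f=-\nabla V$, $\Sigma=\sigma I$ and $\rho\propto e^{-2V/\sigma^2}$. This observation has produced a large family of efficient samplers: splitting methods [5, 18, 2], modified equations [1], postprocessed schemes [22] and Runge-Kutta methods built with exotic aromatic B-series [15]. Laurent and Vilmart [16] extended the theory to manifolds, where it is still being developed [6, 7].

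These constructions integrate by parts against a known density. In [16, Remark 3.7], the authors ask for extensions to non-gradient drifts and more general noises, and anticipate that more order conditions may appear. Such equations describe nonequilibrium steady states and are used to compute transport coefficients. Their density is unknown, so that no Metropolis correction is available and the bias of the integrator cannot be removed in the usual way. The basic question is whether sampling remains easier than weak approximation in this setting.

We show that it does not, for integrators that use the drift locally and leave a free Brownian coordinate uncoupled. This includes the usual Runge-Kutta, Taylor and splitting methods. The main results are the following.

* On a fixed manifold, a local integrator has order $p$ for an open set of drifts if and only if its first $p$ weak Taylor coefficients are left divisible by $\mathcal L$ (Theorem 2.3).
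* With one free coordinate added, order $p$ for all nearby drifts implies weak order $p$. For smooth integrators, order $p$ for all linear responses at a single drift suffices. A local postprocessor gains at most a formal conjugation (Theorem 2.7). Gradient forces with two different temperatures already force weak order $p$ (Theorem 2.8).
* For underdamped Langevin dynamics on tori of all dimensions, order $p$ in phase space for all small forces implies weak order $p$, up to the postprocessor and a reparametrisation of the step (Theorem 4.2).

Two barriers follow. An explicit Runge-Kutta method needs $p$ drift evaluations per step to reach order $p$ for all drifts on $\mathbb T^2$, even with random coefficients and a Runge-Kutta postprocessor. The standard underdamped splittings with forward thermostat steps cannot exceed order two for general forces, although they reach every order at equilibrium.

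To our knowledge, earlier results out of equilibrium are upper bounds and error expansions for given schemes, as in [19, 11]. The closest rigidity statements are deterministic: the theorem of Ge and Marsden [12], and the nonexistence of volume-preserving B-series methods [9, 13]. Our proofs borrow the duality argument of Runge approximation [17] and, in the underdamped case, the use of higher order linearisations in inverse problems [14].

The article is structured as follows. Section 2 treats elliptic equations, and Section 3 applies the results to Runge-Kutta methods. Section 4 concerns underdamped dynamics, and its main lemma is proved in Appendix A.

## 2 High order ergodic approximation without detailed balance

We fix $\zeta$ and $\Sigma$ and let the drift vary among the smooth vector fields on a compact neighbourhood of $\mathcal M$, with the $C^\infty$ topology. A superscript $f$ indicates dependence on the drift. We write $\mathcal D$ for the algebra of differential operators with smooth coefficients on the manifold at hand. Adjoints are taken in $L^2(d\sigma_{\mathcal M})$.

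**Assumption 2.1.** For each drift and all small $h$, the integrator is a Markov chain on $\mathcal M$ with transition operator $P_h$ and an invariant probability measure $\mu_h$. For all $\phi\in C^\infty(\mathcal M)$ and $N\geq1$,

$$P_h\phi=\phi+\sum_{j=1}^Nh^j\mathcal A_{j-1}\phi+\mathcal O(h^{N+1}) \tag{2.1}$$

uniformly on $\mathcal M$, with $\mathcal A_j\in\mathcal D$ and $\mathcal A_0=\mathcal L$. The expansion is *local*: if two drifts agree on an open subset $O$ of the ambient space, their operators $\mathcal A_j$ agree on $O\cap\mathcal M$.

Uniqueness of $\mu_h$ is not required. We set $\mathbf P=1+\sum_{j\ge0}h^{j+1}\mathcal A_j$. The integrator has *weak order $p$* if $\mathbf P=e^{h\mathcal L}$ modulo $h^{p+1}$.

A *local postprocessor* is a Markov operator $Q_h$ with a local expansion $\mathbf Q=1+\sum_{j\ge1}h^j\mathcal Q_j$ in the same sense. The postprocessed integrator has order $p$ if $\mu_h(Q_h\phi)=\mu(\phi)+\mathcal O(h^p)$ for all smooth $\phi$. We write

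$$\mathbf Q^{-1}\mathbf P\mathbf Q=1+\sum_{j\ge0}h^{j+1}\widetilde{\mathcal A}_j.$$

These operators are local, $\widetilde{\mathcal A}_0=\mathcal L$, and $\widetilde{\mathcal A}_j=\mathcal A_j$ when there is no postprocessor. The next criterion is essentially that of [1, 22] and [16, Theorem 2.5]. We prove it with a Poisson equation, as in [20], because we need both implications.

**Lemma 2.2.** *Under Assumption 2.1, order $p$ for the invariant measure holds at a given drift if and only if $\widetilde{\mathcal A}_j^*\rho=0$ for $1\le j<p$.*

*Proof.* Put $\bar\mu_h=\mu_hQ_h$. Truncate the identity $\mathbf Q(\mathbf Q^{-1}\mathbf P\mathbf Q-1)=(\mathbf P-1)\mathbf Q$, apply it to $\phi$ and integrate against $\mu_h$. Invariance gives

$$\sum_{j=0}^{p-1}h^j\bar\mu_h(\widetilde{\mathcal A}_j\phi)=\mathcal O(h^p). \tag{2.2}$$

If the order is $p$, we may replace $\bar\mu_h$ by $\mu$, and every coefficient vanishes.

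Conversely, suppose the conditions hold and the error is $\mathcal O(h^k)$ for all test functions, with $0\le k<p$. Solve $\mathcal L\psi=\phi-\mu(\phi)$. Then (2.2) yields

$$(\bar\mu_h-\mu)(\phi)=-\sum_{j=1}^{p-1}h^j(\bar\mu_h-\mu)(\widetilde{\mathcal A}_j\psi)+\mathcal O(h^p)=\mathcal O(h^{k+1}).$$

We conclude by induction from $k=0$. ∎

### 2.1 Order conditions on a fixed manifold

Lemma 2.2 involves the unknown density. Our first theorem eliminates it.

The theorem also covers transport coefficients, that is, the linear responses $\nu_F(\phi)=\partial_\eta\mu^{f+\eta F}(\phi)|_{\eta=0}$. We call an integrator *smooth* if $P_h^{f+\eta F}\phi(x)$ is smooth in $(\sqrt h,\eta,x)$ near $h=\eta=0$. It has *order $p$ for the linear response at $f$* if, for every $F$ and all small $h$, the derivatives $\nu_{F,h}(\phi)=\partial_\eta\mu_h^{f+\eta F}(\phi)|_{\eta=0}$ exist for all smooth $\phi$ and equal $\nu_F(\phi)+\mathcal O(h^p)$.

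**Theorem 2.3.** *Let Assumption 2.1 hold.*

*(i) Let $\mathcal U$ be an open set of drifts. The integrator, with or without a local postprocessor, has order $p$ for the invariant measure for every $f\in\mathcal U$ if and only if*

$$\widetilde{\mathcal A}_j^f\in\mathcal L^f\mathcal D,\qquad 1\le j<p,\quad f\in\mathcal U.$$

*(ii) If a smooth integrator has order $p$ for the linear response at $f$, then $\mathcal A_j^f\in\mathcal L^f\mathcal D$ for $1\le j<p$.*

The proof rests on two lemmas. The first is a division property.

**Lemma 2.4.** *Let $D\in\mathcal D$. Suppose that $(D^*u)(x)=0$ for every $x\in\mathcal M$ and every smooth $u$ with $\mathcal L^*u=0$ near $x$. Then $D\in\mathcal L\mathcal D$.*

*Proof.* In local coordinates, the coefficient of $\partial_n^2$ in $\mathcal L^*$ does not vanish. Euclidean division in $\partial_n$ gives a unique decomposition

$$D^*=B\mathcal L^*+R,\qquad R=\sum_{|\alpha|\le k,\ \alpha_n\le1}r_\alpha\partial^\alpha. \tag{2.3}$$

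We claim that the values $\partial^\alpha u(x)$, for $|\alpha|\le k$ and $\alpha_n\le1$, can be prescribed freely among local solutions. This is classical [3], and we recall the argument.

Let $L_0$ be the principal part of $\mathcal L^*$ frozen at $x$. The claim holds for polynomial solutions of $L_0w=0$, by recursion on the powers of the last coordinate. Dilate a ball of radius $r$ around $x$ to the unit ball. The coefficients of $r^2\mathcal L^*$ then converge smoothly to those of $L_0$ as $r\to0$. Hence, for small $r$, the Dirichlet problem with boundary values $w$ has a solution, and this solution converges to $w$ in $C^k$. Surjectivity onto a finite-dimensional space is an open condition, and undoing the dilation multiplies each derivative by a power of $r$. The claim follows.

The hypothesis now gives $r_\alpha(x)=0$ for all $\alpha$ and $x$, so $D^*=B\mathcal L^*$ in each chart. Principal symbols show that $B$ is determined by this identity. The local quotients therefore define a global operator, and $D=\mathcal LB^*$. ∎

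The second lemma says that every local solution can be produced by a force acting elsewhere.

**Lemma 2.5.** *Let $\mathcal L^*u=0$ near $x$. There exist $\tilde u\in C^\infty(\mathcal M)$, equal to $u$ near $x$, and a tangent vector field $Y$, vanishing near $x$, with the following properties. For small $\eta$, the drift $f_\eta=f+\eta Y/(\rho+\eta\tilde u)$ has invariant density $\rho+\eta\tilde u$. The linear response to $F=Y/\rho$ is $\tilde u\,d\sigma_{\mathcal M}$.*

*Proof.* Choose $\tilde u$ equal to $u$ near $x$, with zero integral. The function $\mathcal L^*\tilde u$ has zero integral. It is compactly supported in the complement of a small closed ball around $x$, and this complement is connected. It therefore equals $\operatorname{div}_{\mathcal M}Y$ for a vector field $Y$ compactly supported there.

For tangent $F$ we have $(\mathcal L^{f+F})^*r=\mathcal L^*r-\operatorname{div}_{\mathcal M}(rF)$, and both assertions follow. We extend the perturbations off $\mathcal M$ as constants along the normal directions, with a fixed cutoff. They then vanish in an ambient neighbourhood of $x$. ∎

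*Proof of Theorem 2.3.* (i) Divisibility implies $\widetilde{\mathcal A}_j^*\rho=0$, so it is sufficient by Lemma 2.2.

For the converse, fix $f\in\mathcal U$ and a solution $u$ of $\mathcal L^*u=0$ near $x$. For small $\eta$ we have $f_\eta\in\mathcal U$, so $(\widetilde{\mathcal A}_j^{f_\eta})^*(\rho+\eta\tilde u)=0$. Near $x$, this operator does not depend on $\eta$. Thus $(\widetilde{\mathcal A}_j^f)^*u=0$ near $x$, and Lemma 2.4 applies.

(ii) Take $F=Y/\rho$, and let $\phi$ be supported in a small neighbourhood of $x$ where $F=0$. By locality and smoothness, $\partial_\eta P_h^{f+\eta F}\phi=\mathcal O(h^{p+1})$. Differentiating the invariance relation at $\eta=0$ therefore gives

$$\nu_{F,h}(P_h\phi-\phi)=\mathcal O(h^{p+1}).$$

Along a sequence $h\to0$, the distributions $\nu_{F,h}$ are equicontinuous by the Banach–Steinhaus theorem. By smoothness, (2.1) holds in every $C^k$ norm. It follows that $\sum_{j<p}h^j\nu_F(\mathcal A_j\phi)=\mathcal O(h^p)$, so $\int\tilde u\,\mathcal A_j\phi\,d\sigma_{\mathcal M}=0$ for $j<p$. Again $\mathcal A_j^*u=0$ near $x$, and Lemma 2.4 applies. ∎

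### 2.2 The converse theorem

We add to (1.1) an independent coordinate $dy=\sigma_0\,dW_0$ on $\mathbb T$, with $\sigma_0>0$. The extended problem lives on $\mathcal M^+=\mathcal M\times\mathbb T$. Its drift is $f^+=(f,0)$, and its generator is

$$\mathcal L^+=\mathcal L+a\partial_y^2,\qquad a=\sigma_0^2/2.$$

**Assumption 2.6.** Assumption 2.1 holds on $\mathcal M$ and on $\mathcal M^+$, and

$$\mathbf P^{f^+}=\mathbf P^f\otimes e^{ha\partial_y^2}\quad\text{modulo }h^{p+1}.$$

This holds if the update of $X$ is unchanged and $y$ receives an independent increment $\sigma_0\sqrt h\,\xi$, where $\xi$ is symmetric and has Gaussian moments up to order $2p$.

**Theorem 2.7 (Converse to the Talay–Tubaro theorem).** *Let Assumption 2.6 hold for a drift $f$, which may be a gradient.*

*(i) If the integrator has order $p$ for the invariant measure for all drifts near $f^+$, then it has weak order $p$ at $f$.*

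*(ii) The same conclusion holds if it is smooth and has order $p$ for the linear response at $f^+$.*

*(iii) If it has order $p$ for all drifts near $f^+$ after an arbitrary local postprocessor, then there is a series $\mathbf K=1+\mathcal O(h)$ of differential operators on $\mathcal M$ such that $\mathbf K\mathbf P^f\mathbf K^{-1}=e^{h\mathcal L}$ modulo $h^{p+1}$.*

The conclusion of (iii) is the weak analogue of Butcher's effective order [8].

*Proof.* A nonzero element of $\mathcal L^+\mathcal D$ has degree at least two in $\partial_y$.

(i) and (ii). Suppose that the weak order is less than $p$. Let $j<p$ be the first index for which

$$E=\mathcal A_j-\frac{\mathcal L^{j+1}}{(j+1)!}$$

is nonzero. Assumption 2.6 gives

$$\mathcal A_j^{f^+}-\frac{(\mathcal L^+)^{j+1}}{(j+1)!}=E\otimes1. \tag{2.4}$$

The left side belongs to $\mathcal L^+\mathcal D$ by Theorem 2.3. The right side contains no $\partial_y$. Hence $E=0$, a contradiction.

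(iii) We compute modulo $h^p$. Put $\Lambda=h^{-1}\log\mathbf P^f$. Then $(\mathbf P^{f^+}-1)/h=(\Lambda+a\partial_y^2)\mathbf U$ for an invertible series $\mathbf U$. Since $\mathcal L^+\mathcal D$ is a right ideal, Theorem 2.3 gives

$$\mathbf Q^{-1}(\Lambda+a\partial_y^2)\equiv0, \tag{2.5}$$

where $\equiv$ denotes congruence of all coefficients modulo this ideal.

We have $a\partial_y^2D\equiv-\mathcal LD$ for every $D$. Each operator is thus congruent to exactly one operator $\Gamma_0+\partial_y\circ\Gamma_1$ in which $\Gamma_0$ and $\Gamma_1$ differentiate only along $\mathcal M$, with coefficients depending on $(x,y)$. Write $\mathbf Q^{-1}\equiv\Gamma_0+\partial_y\circ\Gamma_1$, so that $\Gamma_0=1+\mathcal O(h)$.

Let primes denote $y$-derivatives of the coefficients. Using $\Gamma\partial_y^2=\partial_y^2\circ\Gamma-2\partial_y\circ\Gamma'+\Gamma''$, we find that the component of (2.5) without $\partial_y$ is

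$$\Gamma_0\Lambda-\mathcal L\Gamma_0+a\Gamma_0''+2\mathcal L\Gamma_1'=0.$$

Average over $y\in\mathbb T$, and let $\mathbf K$ be the average of $\Gamma_0$. The last two terms disappear, so $\mathbf K\Lambda=\mathcal L\mathbf K$ modulo $h^p$. Multiplying by $h$ and exponentiating gives the result. ∎

The next theorem shows that the gain at equilibrium comes from detailed balance. A gradient drift is not enough, even when the noise matrix is constant and diagonal.

**Theorem 2.8.** *Let $f=-\nabla V$, $\Sigma=\sigma I$ with $\sigma>0$, and $\sigma_0\ne\sigma$. Let Assumption 2.6 hold. If the integrator has order $p$ for the invariant measure for all gradient drifts near $f^+$, then it has weak order $p$ at $f$.*

*Proof.* Suppose not, and let $E\neq0$ be as in (2.4). Fix $\phi\in C^\infty(\mathcal M)$ and a nonzero smooth function $\chi\ge0$ supported in $(-1,1)$. Put $\psi=(E\phi)\otimes\chi$.

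Let $U(x,y)$ be smooth and vanish for $|y|<1$, and let $\mu_\eta$ be the invariant measure for the drift $f^+-\eta\nabla U$. Lemma 2.2, locality and (2.4) give $\mu_\eta(\psi)=0$ for small $\eta$. In particular $\psi=\mathcal L^+u$ for a smooth $u$. Invariance of $\mu_\eta$ then gives

$$0=\mu_\eta(\mathcal L^+u)=\eta\,\mu_\eta(\nabla_{\mathcal M^+}U\cdot\nabla_{\mathcal M^+}u).$$

Divide by $\eta$, let $\eta\to0$ and integrate by parts. Since $U$ is arbitrary and $\psi$ vanishes for $y\notin[-1,1]$, we obtain in this region

$$\tfrac2{\sigma^2}\mathcal Lu+\partial_y^2u=0,\qquad \mathcal Lu+\tfrac{\sigma_0^2}2\partial_y^2u=0.$$

As $\sigma_0\ne\sigma$, we have $\mathcal Lu=0$ there, so $u$ does not depend on $x$ there.

The operator $\mathcal L$ is self-adjoint in $L^2(\mu)$. Let $\mathcal Le=-\lambda e$ with $\lambda>0$. The function $u_e(y)=\mu(e\,u(\cdot,y))$ is supported in $[-1,1]$ and solves

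$$au_e''-\lambda u_e=\mu(e\,E\phi)\,\chi.$$

Integrating against $\exp(y\sqrt{\lambda/a})$ gives $\mu(e\,E\phi)=0$. Also $\mu(E\phi)=0$, because $\mu_0(\psi)=0$. The eigenfunctions are complete, so $E\phi=0$ for every $\phi$, a contradiction. ∎

**Remark 2.9.** The following examples explain the hypotheses.

1. Let $\theta>0$ be bounded and nonconstant, with mean one. The exact solution sampled at random intervals $\theta h$ preserves $\mu$ for all drifts and has weak order exactly one. It violates Assumption 2.6.
2. On tori with $\Sigma=\sigma I$, give this random speed to the first coordinate only. Assumption 2.6 now holds, and the method is still exact for all drifts on the circle. The extra dimension in Theorem 2.7 is therefore needed in general.
3. On a torus, let one step be $x(\sqrt h)$, where $\ddot x=2f(x)$, $x(0)$ is the current point and $\dot x(0)\sim\mathcal N(0,\sigma^2I)$. This is Hamiltonian Monte Carlo [10] with the exact flow. It satisfies Assumption 2.6 with $\sigma_0=\sigma$ and is exact for all gradients. Its weak order is one in general, since for $f(x)=\lambda x$ it multiplies the mean by $1+\lambda h+\lambda^2h^2/6+\dots$. The gap between the two orders can thus be infinite at equilibrium.
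4. A scheme that is given $\rho$, or the decomposition of $f$ into reversible and irreversible parts, is not a local function of the drift. Such schemes are not covered.

## 3 Runge-Kutta methods out of equilibrium

### 3.1 Projection methods for constrained dynamics

Take $\Sigma=\sigma I$ and $g=\nabla\zeta\in\mathbb R^{d\times q}$. The methods of [16] map $X_0$ to $X_1=Y_s$, where

$$Y_i=X_0+h\sum_{j=1}^sa_{ij}f(Y_j)+\sigma\sqrt h\,d_i\xi+\Big(\sum_{j=1}^s\widehat a_{ij}g(Y_j)\Big)\lambda_i. \tag{3.1}$$

Each row of $(\widehat a_{ij})$ either vanishes or sums to one. In the second case, $\lambda_i\in\mathbb R^q$ is determined by $\zeta(Y_i)=0$. The last row sums to one, and $d_s=1$. We take the components of $\xi$ independent, identically distributed, bounded and symmetric, with variance one. We assume consistency, that is, $\mathcal A_0=\mathcal L$.

Since $g^Tg$ is invertible, the implicit function theorem shows that the stages are smooth in $\sqrt h$, in $X_0$ and in any parameter of the drift. Odd powers of $\sqrt h$ have zero mean. The method is therefore smooth and satisfies Assumption 2.1, an invariant measure being provided by compactness. The coefficients of $\mathcal A_j$ are polynomials in the entries of $(g^Tg)^{-1}$ and in finite jets of $f$ and $g$.

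**Theorem 3.1.** *Fix $q$ and a method (3.1) as above. The following are equivalent:*

*(a) it has order $p$ for the invariant measure for all $d$, $\zeta$ and $f$;*

*(b) it has weak order $p$ for all $d$, $\zeta$ and $f$.*

*If (b) fails, there is $d_0$ with the following property. For $d\ge d_0$, every constraint has arbitrarily small smooth perturbations for which order $p$ for the invariant measure fails on an open dense set of drifts.*

*Proof.* Lemma 2.2 shows that (b) implies (a). Suppose that (b) fails in dimension $d_1$, and let $d\ge d_0=\max(d_1+1,q+3)$.

We first find a local problem in $\mathbb R^d$ for which some $\mathcal A_j$, $j<p$, is not in $\mathcal L\mathcal D$. If the moments of $\xi$ are Gaussian up to order $2p$, add $d-d_1$ free coordinates to the example in dimension $d_1$. The argument following (2.4) is local, and it gives the claim.

Otherwise, let $2j+2$ be the order of the first non-Gaussian moment, so that $1\le j<p$. Take $f=0$ and $\zeta=(x_{n+1},\dots,x_d)$, with $n=d-q\ge3$. Then

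$$\mathcal A_j-\frac{\mathcal L^{j+1}}{(j+1)!}=c\sum_{i=1}^n\partial_i^{2j+2},\qquad c\neq0.$$

At the covector $(1,1,\mathrm i\sqrt2,0,\dots,0)$, the symbol of the Laplacian vanishes, whereas $2+(-2)^{j+1}\ne0$. This operator is thus not divisible by $\mathcal L$.

The method commutes with permutations of the coordinates. Near any chosen point of any $\mathcal M$, we may therefore use $x_1,\dots,x_n$ as a chart. In this chart, the coefficients of the remainder (2.3) of $\mathcal A_j^*$ are universal functions, rational in a finite jet of $\zeta$ and polynomial in a finite jet of $f$. We have just shown that one of them is not identically zero. After an arbitrarily small compactly supported perturbation of $\zeta$, it is a nonzero polynomial in the jet of $f$ at the chosen point.

By Theorem 2.3, the set of drifts with order $p$ then has empty interior. It is closed by Lemma 2.2, because $\rho^f$ and the operators $\mathcal A_j^f$ depend continuously on $f$. This proves the last assertion, and hence that (a) implies (b). ∎

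For the four-stage method of [16, Sect. 3.3], which has order two at equilibrium, neither extra dimensions nor a perturbation of the manifold are needed.

**Proposition 3.2.** *On every compact connected hypersurface of dimension $n\ge2$, this method fails to have order two for the invariant measure on an open dense set of drifts. It fails to have order two for the linear response at $f=-\nabla V$ for an open dense set of potentials.*

*Proof.* Let $f$ be a gradient. By [16, Table 2], the operator $E=\mathcal A_1-\mathcal L^2/2$ has order at most two. For a tangent vector $\theta$ at $x_0$, apply $E$ to $\frac12(\theta\cdot(x-x_0))^2$ at $x_0$. The same table gives

$$\sigma^2\Big(\sum_ia_{si}d_i-\frac12\Big)\,\theta\cdot f'(x_0)\theta$$

plus terms without derivatives of $f$. For this method, $\sum_ia_{si}d_i$ is a root of $t^2-2t+\frac12$ by [16, Theorem 3.8], so it differs from $\frac12$.

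If the remainder (2.3) of $E^*$ vanishes at $x_0$, this quadratic form is a multiple of $|\theta|^2$. As $n\ge2$, that fails for an open dense set of potentials. Theorem 2.3(ii) gives the second assertion. The remainder at $x_0$ is thus a nonzero polynomial in the jet of $f$, and the first assertion follows as in Theorem 3.1. ∎

### 3.2 A lower bound on the number of drift evaluations

On the torus, consider explicit methods of the form

$$Y_i=X_0+h\sum_{j<i}a_{ij}f(Y_j)+\sqrt h\sum_{l=1}^md_{il}\xi^{(l)},\qquad X_1=X_0+h\sum_{i=1}^sb_if(Y_i)+\sigma\sqrt h\,\xi^{(1)}. \tag{3.2}$$

The $\xi^{(l)}$ are independent standard Gaussian vectors. The coefficients $a_{ij}$, $b_i$, $d_{il}$ may be bounded random variables, independent of the $\xi^{(l)}$, with a fixed law. At equilibrium, the Leimkuhler–Matthews scheme [18] is a postprocessed method of this form [22], with $s=1$ and order two.

**Theorem 3.3.** *Consider a consistent method (3.2). Allow a postprocessor of the same form, with any number of stages and any constant in place of $\sigma$. If the order for the invariant measure is $p$ for all smooth drifts on $\mathbb T^2$, then $s\ge p$.*

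*Proof.* Let $f$ be a drift on $\mathbb T$ with $f(x)=x$ near $0$. For the drift $f^+$, the postprocessor is the tensor product of $\mathbf Q^f$ with a heat semigroup in $y$. The conjugated series therefore factorises as in Assumption 2.6. Theorem 2.3 and the argument following (2.4) give $\mathbf Q^{-1}\mathbf P\mathbf Q=e^{h\mathcal L}$ modulo $h^{p+1}$ on $\mathbb T$.

Near $0$, the series $\mathbf P$, $\mathbf Q$ and $e^{h\mathcal L}$ preserve the affine functions and the constants. They act by scalars on the quotient of these two spaces. The scalar for $\mathbf P$ is the mean stability function, a polynomial in $h$ of degree at most $s$. It equals $e^h$ modulo $h^{p+1}$, so $s\ge p$. ∎

## 4 Underdamped Langevin dynamics with nonconservative forces

We now fix $\gamma>0$ and consider, on $\mathbb T^n\times\mathbb R^n$,

$$dx=v\,dt,\qquad dv=F(x)\,dt-\gamma v\,dt+\sqrt{2\gamma}\,dW. \tag{4.1}$$

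The generator is $\mathcal L^F=v\cdot\nabla_x+F\cdot\nabla_v-\gamma v\cdot\nabla_v+\gamma\Delta_v$. The invariant measure $\mu^F$ has moments of all orders because $F$ is bounded. Under $\mu^0$, the position is uniform and the velocity is an independent standard Gaussian. We write $F\oplus0$ for the force obtained by adding one free particle on $\mathbb T$.

Lemma 2.5 has no direct analogue here, since the force depends on only half of the variables. We replace it with the nonlinear response of the system at all orders.

**Assumption 4.1.** For every $n$, every smooth $F$ and all small $h$, the integrator has an invariant probability measure $\mu_h$. For $\phi\in C_c^\infty$, the expansions of $P_h\phi$ and $Q_h\phi$ hold with remainders in $L^1(\mu_h)$, and $\mathcal A_0=\mathcal L^F$. The operators $\mathcal A_j$ and $\mathcal Q_j$ annihilate constants. Their coefficients are polynomials in $v$ and in a finite jet of $F$ at $x$. Finally,

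$$\mathbf P^{F\oplus0}=\mathbf P^F\otimes\mathbf P^0,\qquad\mathbf Q^{F\oplus0}=\mathbf Q^F\otimes\mathbf Q^0,$$

where $\mathbf P^0$ and $\mathbf Q^0$ are the series for one free particle.

No accuracy beyond consistency is assumed for the free particle. In this section, the order refers to all test functions in $C_c^\infty(\mathbb T^n\times\mathbb R^n)$. We make no claim when accuracy is required only for the position marginal.

**Theorem 4.2.** *Let Assumption 4.1 hold. Suppose that, for every $n$, the order for the invariant measure is $p$ for all $F$ in a $C^\infty$ neighbourhood of $0$. Then there is a polynomial $\tau(h)=h+\mathcal O(h^2)$ such that, for all $n$ and all smooth $F$,*

$$\mathbf Q^{-1}\mathbf P\mathbf Q=e^{\tau(h)\mathcal L^F}\quad\text{modulo }h^{p+1}.$$

The reparametrisation cannot be avoided, since the exact solution may be sampled at intervals $\tau(h)$.

### 4.1 Nonlinear response

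Let $S_t$ be the semigroup for $F=0$. Let $C_b^\infty$ be the space of bounded functions with bounded derivatives of all orders. The explicit Gaussian solution gives

$$\nabla_xS_t=S_t\nabla_x,\qquad\nabla_vS_t=S_t\big(e^{-\gamma t}\nabla_v+\gamma^{-1}(1-e^{-\gamma t})\nabla_x\big).$$

Given the initial point and $v(t)$, the position $x(t)$ is a wrapped Gaussian with variance $2t/\gamma+\mathcal O(1)$ in each coordinate. Its law approaches the uniform law exponentially fast, and $x$-derivatives have zero average in $x$. Hence, for some $c>0$ and all $l$,

$$\|\nabla S_t\psi\|_{C^l}\le C_le^{-ct}\|\psi\|_{C^{l+1}},\qquad\psi\in C_b^\infty. \tag{4.2}$$

It follows that $u=\int_0^\infty(S_t\psi-\mu^0(\psi))\,dt$ is well defined. It has bounded derivatives of positive order and satisfies $\mathcal L^0u=\mu^0(\psi)-\psi$. For a force $H$, define

$$\mathcal R_H\psi=H\cdot\nabla_vu=\int_0^\infty H\cdot\nabla_vS_t\psi\,dt\ \in C_b^\infty.$$

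The identity $\mu^H(\mathcal L^Hu)=0$ reads $\mu^H(\psi)=\mu^0(\psi)+\mu^H(\mathcal R_H\psi)$. By iteration,

$$\mu^H(\psi)=\sum_{k=0}^{K-1}\mu^0(\mathcal R_H^k\psi)+\mu^H(\mathcal R_H^K\psi). \tag{4.3}$$

We shall use two additional particles, with positions $y$ and $z$. The first localises the forcing and the second modulates it. The following lemma is proved in Appendix A.

**Lemma 4.3.** *Let $\psi\in C_c^\infty(\mathbb T^{n+1}\times\mathbb R^{n+1})$ be supported in $\{|y|<1\}$. Regard it also as a function of $n+2$ particles. Suppose that $\mu^0(\mathcal R_G^k\psi)=0$ for all $k\ge0$ and all smooth forces $G(x,y,z)$ vanishing on $\{|y|<1\}$. Then $\psi=\mathcal L^0u$ for a smooth function $u$ of $n+1$ particles that vanishes for $y\notin[-1,1]$ and has bounded derivatives of positive order.*

### 4.2 Proof of Theorem 4.2

We argue by induction, starting from $\tau=h$. Suppose that, for some $1\le j<p$ and all $n$ and $F$,

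$$\mathbf Q^{-1}\mathbf P\mathbf Q=e^{\tau\mathcal L^F}+h^{j+1}E^F\quad\text{modulo }h^{j+2}.$$

The operators $E^F$ have polynomial coefficients as in Assumption 4.1, annihilate constants, and satisfy

$$E^{F\oplus0}=E^F\otimes1+1\otimes E^0. \tag{4.4}$$

The first half of the proof of Lemma 2.2 gives $\mu^F(E^F\phi)=0$ for small $F$ and $\phi\in C_c^\infty$. Cutoffs and the moment bounds extend this to $\phi\in C_b^\infty$.

It suffices to show that these properties force $E^F=b\mathcal L^F$ for a constant $b$, since $\tau$ can then be replaced by $\tau+bh^{j+1}$. Write $E^F=\sum_mE_m^F$, where $E_m^F$ is homogeneous of degree $m$ in $F$.

*Step 1: the lowest homogeneous part.* Let $m\ge0$, and assume that $E_l=0$ in every dimension for all $l<m$. Fix $F$ on $\mathbb T^n$ and a test function $\Phi$ of $n+1$ particles supported in $\{|y|<1\}$. Put $\psi=E_m^{F\oplus0}\Phi$.

For $G$ as in Lemma 4.3, let $H=\varepsilon(F\oplus0\oplus0)+\delta G$. Since $G$ vanishes near the support of $\Phi\otimes1$, (4.4) gives

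$$E^H(\Phi\otimes1)=\varepsilon^m\psi+\mathcal O(\varepsilon^{m+1})$$

uniformly. Hence $\mu^H(\psi)=\mathcal O(\varepsilon)$ for small $\delta$ and small $\varepsilon\neq0$. Letting $\varepsilon\to0$ in (4.3), we get

$$\sum_{k<K}\delta^k\mu^0(\mathcal R_G^k\psi)=\mathcal O(\delta^K)$$

for every $K$. All these coefficients vanish, so Lemma 4.3 applies to $\psi$.

*Step 2: eigenfunctions.* For $k\in\mathbb C^n$ and $\alpha\in\mathbb N^n$, set

$$e_{k,\alpha}=(\nabla_v-\gamma^{-1}\nabla_x)^\alpha\Big(e^{\mathrm ik\cdot(x-v/\gamma)}e^{-|v|^2/2}\Big).$$

The operator $Z=\nabla_v-\gamma^{-1}\nabla_x$ satisfies $[(\mathcal L^0)^*,Z]=-\gamma Z$. A direct calculation for $\alpha=0$ then gives

$$(\mathcal L^0)^*e_{k,\alpha}=-\gamma^{-1}(k\cdot k+\gamma^2|\alpha|)\,e_{k,\alpha}.$$

For fixed $k$, these functions span the products of $e_{k,0}$ with all polynomials in $v$. By Fourier series and the Weierstrass theorem, a function in $C_c^\infty$ orthogonal to all $e_{k,\alpha}$ with $k\in\mathbb Z^n$ vanishes. A differential operator whose adjoint annihilates all of them is therefore zero.

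Let $k\in\mathbb Z^n$, $\kappa\in\mathbb C$ and $\beta\in\mathbb N$ satisfy

$$|k|^2+\kappa^2+\gamma^2(|\alpha|+\beta)=0. \tag{4.5}$$

The function $\Theta=e_{k,\alpha}\otimes e_{\kappa,\beta}$ solves $(\mathcal L^0)^*\Theta=0$ for $|y|<\pi$, and it has Gaussian decay in the velocities. With $u$ from Lemma 4.3, integration by parts gives $\int\psi\,\Theta=\int u\,(\mathcal L^0)^*\Theta=0$. As $\Phi$ is arbitrary,

$$(E_m^{F\oplus0})^*(e_{k,\alpha}\otimes e_{\kappa,\beta})=0\qquad\text{for }|y|<1. \tag{4.6}$$

*Step 3: degree zero.* The hypothesis of Step 1 is empty for $m=0$. By (4.4), the operator $E_0$ on $n$ particles is a sum of $n$ copies of a one-particle operator $D$. Separating variables in (4.6), we find a constant $c$ such that

$$E_0^*e_{k,\alpha}=c\,e_{k,\alpha},\qquad D^*e_{\kappa,\beta}=-c\,e_{\kappa,\beta}\quad(|y|<1). \tag{4.7}$$

Put $\omega=|k|^2+\gamma^2|\alpha|$. The choice $\beta=0$, $\kappa=\mathrm i\sqrt\omega$ shows that $c=c(\omega)$ depends only on $\omega$, and not on $n$. Tensor products of eigenfunctions give $c(\omega+\omega')=c(\omega)+c(\omega')$. Thus

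$$c(|k|^2+\gamma^2|\alpha|)=c(1)|k|^2+c(\gamma^2)|\alpha|.$$

By the completeness statement of Step 2, $D=b\mathcal L^0+b'\partial_x^2$ for two constants $b$ and $b'$.

Now take $(k,\alpha)=(0,0)$ and $(\kappa,\beta)=(\mathrm i\gamma,1)$, which satisfy (4.5). We have $c(0)=0$, whereas $D^*e_{\mathrm i\gamma,1}=b'\gamma^2e_{\mathrm i\gamma,1}$. So $b'=0$ by (4.7), and $E_0=b\mathcal L^0$ in every dimension.

*Step 4: positive degrees.* The family $E^F-b\mathcal L^F$ has all the properties used above, so we may assume $E_0=0$. Let $m\ge1$, and suppose that the parts of lower degree vanish. By (4.4), $E_m^{F\oplus0}=E_m^F\otimes1$. For each $(k,\alpha)$, equation (4.5) has a solution $\kappa$ with $\beta=0$, and (4.6) gives $(E_m^F)^*e_{k,\alpha}=0$. Hence $E_m^F=0$. Induction on $m$ completes the proof. ∎

### 4.3 An order barrier for splitting methods

Consider any finite composition of drifts $x\mapsto x+a_ihv$, kicks $v\mapsto v+b_ihF(x)$ and exact Ornstein–Uhlenbeck steps for $v$ of lengths $c_ih$. The coefficients are real constants with $\sum a_i=\sum b_i=\sum c_i=1$ and $c_i\ge0$. This class contains methods of every order for the invariant measure when $F$ is a gradient [5, 2].

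**Corollary 4.4.** *No such method has order three for the phase space invariant measure for all small forces in every dimension, even with a postprocessor as in Assumption 4.1.*

The obstruction is of the same nature as the classical one for splittings with positive coefficients [4]. Theorem 4.2 transfers it to the invariant measure.

*Proof.* These methods satisfy Assumption 4.1: the expansions are uniform for compactly supported functions, and $|v|^2$ is a Lyapunov function.

Suppose that the order is three, and take $n=1$, $F=0$. Theorem 4.2 gives $\mathbf P\mathbf Q=\mathbf Qe^{\tau\mathcal L^0}$ modulo $h^4$. We truncate $\mathbf Q$ and apply this identity to polynomials in $(x,v)\in\mathbb R^2$, on which $P_h$ acts analytically in $h$.

On functions of $v$, the operator $P_h$ is the exact Ornstein–Uhlenbeck semigroup. Apply the identity to $v$ and take the Gaussian inner product with $v$. This gives $\tau=h+\mathcal O(h^4)$.

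Next, $\mathcal L^0(x+v/\gamma)^2=2/\gamma$. The polynomial $J=\mathbf Q(x+v/\gamma)^2$ has the form $x^2+xr_1(v)+r_0(v)$, and

$$(P_h-1)J=2h/\gamma+h^4r_h.$$

Here $r_h$ is affine in $x$, with bounded degree and bounded coefficients. Start the chain from $x_0=0$ and $v_0\sim\mathcal N(0,1)$. Then $(x_N,v_N)$ is a centred Gaussian, and $\operatorname{Cov}(x_N,v_N)$ is bounded uniformly in $N$ and $h$. Summing over the steps gives

$$\lim_{N\to\infty}\mathbb E[x_N^2]/N=2h/\gamma+\mathcal O(h^4). \tag{4.8}$$

On the other hand, $x_N=h\sum_{l<N}\sum_ia_i\,v((l+t_i)h)$ for fixed $t_i\in[0,1]$, where $v(\cdot)$ has covariance $e^{-\gamma|t|}$. Poisson summation shows that the same limit equals

$$\sum_{k\in\mathbb Z}\frac{2\gamma h^3}{\gamma^2h^2+4\pi^2k^2}\Big|\sum_ia_ie^{2\pi\mathrm ikt_i}\Big|^2.$$

The term $k=0$ is $2h/\gamma$. The atomic measure $\sum_ia_i\delta_{t_i}$ on $\mathbb R/\mathbb Z$ is not Lebesgue measure, so it has a nonzero Fourier coefficient with $k\ne0$. The sum thus exceeds $2h/\gamma$ by at least a positive multiple of $h^3$, which contradicts (4.8). ∎

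## Appendix A. Proof of Lemma 4.3

Write $\mathbf x=(x,y)$ for the positions of the first $n+1$ particles and $\mathbf v$ for their velocities. The case $k=0$ of the hypothesis gives $\mu^0(\psi)=0$. Let $u=\int_0^\infty S_t\psi\,dt$, so that $\mathcal L^0u=-\psi$.

Let $a_1,\dots,a_k$ be smooth vector fields on $\mathbb T^{n+1}$ vanishing for $|y|<1$. The operators $B_j=a_j(\mathbf x)\cdot\nabla_{\mathbf v}$ commute. We claim that

$$\mu^0(B_1\cdots B_ku)=0,\qquad k\ge1. \tag{A.1}$$

For $k=1$ this is the hypothesis with $G=(a_1,0)$. For $k\ge2$, we use rapid oscillations in $z$ to make the $k$ forces act at the same instant.

*Polarisation.* By polarisation and complex linearity, the hypothesis gives

$$\sum_{\pi\in\mathfrak S_k}\mu^0\big(\mathcal R_{G_{\pi(1)}}\cdots\mathcal R_{G_{\pi(k)}}\psi\big)=0$$

for complex forces $G_j$ vanishing on $\{|y|<1\}$. For an integer $N\geq1$, choose

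$$G_j=\big(a_j(\mathbf x)e^{\mathrm iN\kappa_jz},0\big),\qquad(\kappa_1,\dots,\kappa_k)=(1,\dots,1,1-k).$$

The $\kappa_j$ sum to zero, and no nonempty proper subfamily does.

Under the free dynamics, the last particle is independent of the others. Insert the integral formula for each $\mathcal R_{G_j}$; the resulting integrals converge absolutely by (4.2). Put $t=(t_1,\dots,t_{k-1})$ and $T_j=t_1+\dots+t_{j-1}$. We obtain

$$\sum_\pi\int_{\mathbb R_+^{k-1}}I_\pi(t)\ \mathbb E\exp\Big(\mathrm iN\sum_{j=1}^k\kappa_{\pi(j)}z(T_j)\Big)\,dt=0, \tag{A.2}$$

where $z(\cdot)$ is a stationary free particle and

$$I_\pi(t)=\mu^0\big(B_{\pi(1)}S_{t_1}B_{\pi(2)}\cdots S_{t_{k-1}}B_{\pi(k)}u\big).$$

The functions $I_\pi$ are continuous, and they decay exponentially by (4.2). Since the $B_j$ commute, they all have the value $I=\mu^0(B_1\cdots B_ku)$ at $t=0$.

*The Gaussian factor.* Summation by parts gives

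$$\sum_j\kappa_{\pi(j)}z(T_j)=-\int_{\mathbb R}\theta(r)\dot z(r)\,dr.$$

Here $\theta$ equals the nonzero integer $\kappa_{\pi(1)}+\dots+\kappa_{\pi(j)}$ on $(T_j,T_{j+1})$ for $1\le j<k$, and it vanishes elsewhere. The velocity $\dot z$ is a centred Gaussian process. The expectation in (A.2) is therefore $e^{-N^2w_\pi(t)/2}$, where

$$w_\pi(t)=\iint\theta(r)\theta(r')e^{-\gamma|r-r'|}\,dr\,dr'.$$

In particular, it is positive for every permutation.

Clearly $w_\pi(t)\le C|t|^2$. By Fourier transform, $w_\pi(t)$ is comparable to $\|\theta\|_{H^{-1}(\mathbb R)}^2$. If $\max_jt_j\ge\epsilon$, then $\theta$ equals a nonzero integer on an interval of length $\epsilon$. Testing against a bump function in that interval gives $w_\pi(t)\ge c_\epsilon>0$.

*Concentration.* The part of (A.2) outside $[0,\epsilon]^{k-1}$ is thus $\mathcal O(e^{-c_\epsilon N^2/2})$. In contrast,

$$Z_N=\sum_\pi\int_{[0,\epsilon]^{k-1}}e^{-N^2w_\pi(t)/2}\,dt\ge cN^{1-k}$$

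for large $N$. Dividing (A.2) by $Z_N$ and letting $N\to\infty$ gives

$$|I|\le\max_\pi\sup_{t\in[0,\epsilon]^{k-1}}|I_\pi(t)-I|.$$

Letting $\epsilon\to0$ proves (A.1).

*Conclusion.* Since the $a_j$ are arbitrary, (A.1) implies

$$\int\partial_{\mathbf v}^\alpha u(\mathbf x,\mathbf v)\,e^{-|\mathbf v|^2/2}\,d\mathbf v=0,\qquad|\alpha|\ge1,\quad y\notin[-1,1].$$

All Hermite coefficients of $u(\mathbf x,\cdot)$ of positive degree vanish. Hence $u$ is independent of $\mathbf v$ for $y\notin[-1,1]$. In this region $\psi=0$, so the equation for $u$ reduces to $\mathbf v\cdot\nabla_{\mathbf x}u=0$ for all $\mathbf v$. The region is connected, and $u$ therefore equals a constant $u_0$ on it. The function $u_0-u$ has the required properties. ∎
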